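\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}

\title{The Price of Personalized Neurons:\\ Minimax Rates for Neuron-Wise Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuron-wise personalized federated learning divides a hidden layer into neurons that all clients share and neurons that each client keeps. We ask whether the shared part can be learned from clients that are too small to learn their own part. We study two-layer ReLU networks with Gaussian inputs in dimension $d$. Each of $C$ clients has $n$ observations and at most $k$ personalized neurons, where $k$ is fixed, and the shared network may have any width. We prove that $n\ge 2k+1$ is necessary and sufficient to guarantee identification of the shared network, up to an affine function. Above this threshold, the federation is worth
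\[
N_*=\frac{nC}{(1+d/n)^{2k}}
\]
pooled observations. A polynomial-time federated algorithm, FedMinor, attains this effective sample size in $O(\log(nC))$ rounds. No method does better: over the unit ball of the ReLU kernel space, and at all polynomial sample sizes, the minimax risk is that of ordinary regression with $N_*$ observations. The bounds agree up to constants when $n\le d^{1-\epsilon}$ or $n\ge d$, and up to $\log^4 d$ in between. We also recover the individual shared neurons, and show that for bounded $n$ it takes order $d^{2k}$ clients just to decide whether one given neuron is shared.
\end{abstract}

\section{Introduction}

Personalized federated learning trains related models for many clients, and has to decide which parts of these models are common. Wang, Tang and Li (2023) proposed to make this decision neuron by neuron. Their FedSplit method averages some neurons of a layer across clients and leaves the others local. Their FedFac method chooses the two groups by factor analysis. They proved convergence and generalization bounds for a given split in the neural tangent regime. The central premise, that the true split can be recovered from data, was examined by simulation from a two-layer network with shared and personalized neurons.

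The existing tools cannot establish this premise. First, the generalization bound of FedSplit does not involve the sizes of the two groups, so it does not distinguish a good split from a bad one. Second, FedFac uses only the correlations between the neurons' stacked weight vectors. These do not change if each client's weights are rotated by its own orthogonal matrix fixing the all-ones vector, although such rotations generally destroy all sharing. Third, least squares is uninformative for small clients. The ReLU satisfies $\sigma(z)-\sigma(-z)=z$, so two personalized neurons can interpolate any $n\le d$ residuals. Every shared network is then part of a global minimizer of the training loss.

Collaboration matters most for exactly these small clients. Each one brings about $kd$ new parameters and far fewer observations. Pooling their data estimates the shared network plus the average personalized network, and this bias does not shrink as clients are added. It is therefore unclear whether the shared network can be learned at all.

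We show that it can, and we determine the cost. There are three main results.
\begin{enumerate}
\item The shared network is identified from $2k+1$ observations per client, whatever its width and the input dimension. With $2k$ observations it need not be (Theorem~\ref{thm:id}).
\item It can be estimated efficiently at the effective sample size $N_*=nC(1+d/n)^{-2k}$ (Theorem~\ref{thm:upper}), and this is minimax optimal (Theorem~\ref{thm:minimax}). Personalization thus costs a constant factor when $n\ge d$. Below that point, every additional personalized neuron multiplies the required number of clients by order $(d/n)^2$.
\item The individual shared neurons can be recovered (Theorem~\ref{thm:neurons}). The factor $(d/n)^{2k}$ is already necessary for a single shared neuron with a known direction (Theorem~\ref{thm:one}).
\end{enumerate}

The upper bound rests on the following observation. A small client cannot estimate its personalized directions. However, a multiple of the projection that removes those directions is a polynomial of degree $2k$ in the client's regression function. It therefore has an unbiased estimate from $2k$ observations, and one more observation gives an update that is free of the personalized neurons. For the lower bound, we deform the population of personalized neurons so that it cancels a change in the shared network. The cancellation fails only through terms that involve all $k$ personalized neurons at once, or are equally small.

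Section~2 places these results in the literature. Section~3 gives the model, the algorithm and the main theorems. Section~4 treats individual neurons, and Section~5 discusses limitations. All proofs are in the appendices.

\section{Related Work}

\subsection{Split-personalization models}
Optimization with shared and local parameters was analyzed by Pillutla et al.\ (2022) and Mishchenko et al.\ (2023). Statistical theory has concentrated on layer-wise splits, in which all features are shared and only the heads are personal. Rates for a shared linear representation were obtained by Tripuraneni et al.\ (2021), Collins et al.\ (2021), Niu et al.\ (2024) and Cai et al.\ (2026). Collins et al.\ (2024) proved representation learning for two-layer ReLU networks. For a shared linear representation, two observations per client and polynomially many clients suffice (Kong et al., 2020). In a neuron-wise split the personal features are themselves unknown vectors in $\R^d$, and our results show that this changes the answer.

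\subsection{Shared and individual structure in linear models}
The closest model is that of Block et al.\ (2024), whose linear tasks are low-rank perturbations of a common matrix. They recover this matrix from infinite-sample task losses. Shi and Al Kontar (2024) separate shared and local principal components, and our diversity assumption is modeled on their misalignment condition. Yang and Ma (2025) found an error floor for spectral estimates of a shared subspace from weak views, and Song et al.\ (2026) developed a bias correction. Fan et al.\ (2026) proved a sharp majority condition for identification under sparse personal deviations. Their bound for the shared part retains a term governed by the local sample size.

\subsection{Techniques that we build on}
Ours is an incidental parameter problem (Neyman and Scott, 1948). Removing such parameters through moment conditions is the idea of Chamberlain (1992) and Bonhomme (2012). Derezi\'nski and Mahoney (2019) used determinant weights to remove bias from distributed averages. Vandermeulen and Scott (2019) found exact group-size thresholds for finite mixtures. Rates governed by the first informative moment also arise in multi-reference alignment (Perry et al., 2019). Learning networks from Hermite tensors follows Janzamin et al.\ (2015) and Zhong et al.\ (2017). Our lower bounds use moment matching (Cai and Low, 2011), hidden random directions (Diakonikolas et al., 2017) and the van Trees inequality (Gill and Levit, 1995).

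To our knowledge, earlier work gives neither consistency nor minimax rates for a nonlinear shared network when clients are too small to learn their personalized neurons.

\section{The FedMinor Methodology}

\subsection{Problem formulation}
The $C$ clients are drawn independently from a population. Client $c$ holds $n$ independent observations $(x,y)$ from its own distribution, under which $x\sim N(0,I_d)$ and
\begin{equation}\label{eq:model}
\E[y\mid x,c]=f_c(x)=g(x)+u_c(x),\qquad
u_c(x)=\sum_{q=1}^k b_{cq}\,\sigma(v_{cq}^\top x)+l_c(x).
\end{equation}
Here $\sigma$ is the ReLU, $k\ge1$, the $v_{cq}$ are unit vectors, and $l_c$ is affine. The shared part $g$ is any square-integrable function, for example a network of any width. This is a regression version, with a common input distribution, of the model simulated by Wang, Tang and Li (2023, Section~4.3).

The affine term is the usual skip connection, which absorbs the ambiguity $\sigma(z)=\sigma(-z)+z$. Our target is accordingly $g^\circ$, the component of $g$ orthogonal to affine functions. Norms of functions of $x$ are Gaussian $L^2$ norms.

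Let $\Pi_c$ be the projection onto the span of those $v_{cq}$ with $b_{cq}\ne0$. With $V_c=(v_{c1},\dots,v_{ck})$, put
\[
\omega_c=\det(V_c^\top V_c)^2\prod_{q=1}^k b_{cq}^2 .
\]

\begin{assumption}[Moments]\label{as:mom}
$\|g\|\le1$, and $\E[y^4\mid c]\le1$ for every client.
\end{assumption}

\begin{assumption}[Diversity]\label{as:div}
$\E\,\omega_c\ge\omega$ and $\E\,\Pi_c\preceq pI_d$, where $\omega>0$ and $0<p<1$.
\end{assumption}

The first part of Assumption~\ref{as:div} says that a positive fraction of clients really use $k$ personalized neurons. The second says that no direction is personalized by most clients. Uniformly random directions satisfy it with $p=k/d$. The distributions of the personalized weights and of the noise are otherwise unknown and unrestricted. We write $\mathcal P(k,\omega,p)$ for the class of pairs, consisting of a shared part and a population, that satisfy \eqref{eq:model} and both assumptions.

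Throughout, $K$ denotes a positive constant that may change from line to line. It never depends on $d$, $n$ or $C$.

\subsection{Model estimation}
Let $\mathrm{He}_j$ be the Hermite polynomial of degree $j$, normalized to unit norm. We identify the $j$th Hermite component of a function $f$ with a tensor $f^{(j)}\in\Sym^j(\R^d)$, through the isometry that sends $\mathrm{He}_j(v^\top x)$ to $v^{\otimes j}$ for unit $v$. Put $f^{[J]}=(f^{(2)},\dots,f^{(J)})$. The neuron $\sigma(v^\top x)$ has components $\sigma_jv^{\otimes j}$, where $\sigma_j\ne0$ for even $j$ and $\sigma_j=0$ for odd $j\ge3$. In particular,
\[
f_c^{(2)}=S+P_c,\qquad S=g^{(2)},\qquad P_c=\sigma_2\sum_q b_{cq}v_{cq}v_{cq}^\top .
\]
For a symmetric matrix $W$ and a symmetric tensor $F$, let $W\circ F$ be obtained by applying $W$ to the first index of $F$ and symmetrizing. This acts degree by degree on tuples of tensors. It is self-adjoint, and its spectrum lies between the extreme eigenvalues of $W$.

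Let $e_j(Y)$ be the $j$th elementary symmetric function of the eigenvalues of $Y$, that is, the sum of its principal $j\times j$ minors. For symmetric $X$ define
\begin{equation}\label{eq:W}
W(X)=\sum_{j=0}^k(-1)^j e_{k-j}(X^2)\,X^{2j}.
\end{equation}
If $X$ has eigenvalues $\lambda_1,\dots,\lambda_d$, then $W(X)$ has the same eigenvectors, and its $i$th eigenvalue is the $k$th elementary symmetric function of $(\lambda_j^2)_{j\ne i}$. Hence $W(X)\succeq0$ and
\begin{equation}\label{eq:kill}
W(P_c)=\sigma_2^{2k}\omega_c\,(I-\Pi_c),\qquad W(P_c)\circ u_c^{(j)}=0\quad\text{for all }j\ge2 .
\end{equation}
One matrix, computed from the second Hermite component, therefore removes the personalized neurons from every component.

FedMinor is federated averaging with these matrix weights. Fix $J\ge2$ and a working model $\mathcal E=\mathcal E_2\oplus\mathcal E_+$. Here $\mathcal E_2$ is a subspace of $\Sym^2(\R^d)$ that contains $S$, by default the whole space, and $\mathcal E_+$ is any subspace of $\bigoplus_{j=3}^J\Sym^j(\R^d)$. The server starts from $h=0$ and uses two tuning constants $\eta$ and $\varrho$. In round $t=1,\dots,T$ it sends $h$ to $B_t$ clients that have not yet taken part, where
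\[
T=\lceil\varrho^{-1}\log(nC)\rceil,\qquad B_t=\big\lceil\tfrac14\varrho\, C(1-\varrho/2)^{T-t}\big\rceil .
\]

\textbf{Local update.} The client forms $2k+1$ disjoint batches of size $\lfloor n/(2k+1)\rfloor$. Batch $i$ gives an unbiased estimate $\hat f_i$ of $f_c^{[J]}$, defined by letting $\langle\hat f_i,\psi\rangle$ be the batch average of $y\,\psi(x)$. Put $X_i=\hat f_i^{(2)}-h^{(2)}$.

By Newton's identities, $W(X)$ is a linear combination of terms $X^{2j}\prod_l\tr(X^{2i_l})$ with $i_l\ge1$. Each term has total degree $2k$, and the coefficients depend only on $k$. In every term, the client replaces the $2k$ occurrences of $X$ by $X_1,\dots,X_{2k}$. Let $\widehat W$ be the symmetric part of the result. It is unbiased for $W(f_c^{(2)}-h^{(2)})$. The client returns
\[
\Delta_c=\operatorname{Proj}_{\mathcal E}\big[\widehat W\circ(\hat f_{2k+1}-h)\big].
\]

\textbf{Global update.} The server adds $\eta$ times the average of the $\Delta_c$ to $h$. It then projects the components in $\mathcal E_2$ and $\mathcal E_+$ onto their unit balls. The output $\hat h$ is the last iterate.

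Each client communicates at most once and never fits its own neurons. For fixed $k$ and $J$, the running time is polynomial in $d$, $n$ and $C$.

\subsection{Theoretical properties}
We begin with the number of observations that a client must hold. Below, $\omega_0(k)>0$ is a constant supplied by the lower-bound constructions.

\begin{theorem}[Identifiability]\label{thm:id}
\leavevmode
\begin{enumerate}
\item[(a)] Consider all models \eqref{eq:model} that satisfy Assumption~\ref{as:mom}, $\Pr(\omega_c>0)>0$ and $\|\E[\Pi_c\mid\omega_c>0]\|_{\op}<1/2$. If $n\ge2k+1$, the distribution of one client's sample determines $g^\circ$.
\item[(b)] Let $n\le2k$, $\omega\le\omega_0(k)$, $0<p<1$ and $d\ge K(k,p)$. Then two members of $\mathcal P(k,\omega,p)$ with different $g^\circ$ generate the same distribution of data for every $C$. They can be chosen with $l_c=0$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~B and~E. For small $p$ the class in (b) satisfies the conditions in (a), because $\omega_c$ is bounded. The threshold $2k+1$ is therefore exact. The constant $1/2$ is also exact. To see this, divide $2k$ orthogonal neurons into two groups of $k$, and give each group to half of the clients. The same data arise if all $2k$ neurons are shared and each client subtracts the other group.

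Our next result bounds the error of FedMinor. Recall that $N_*=nC(1+d/n)^{-2k}$.

\begin{theorem}[Oracle Inequality]\label{thm:upper}
There are positive constants $p_0,\eta,\varrho,K_0$, depending only on $(k,\omega)$, with the following property. If $p\le p_0$, $n\ge2k+1$ and $C\ge K_0\log n$, then for every member of $\mathcal P(k,\omega,p)$ with $g^{(2)}\in\mathcal E_2$, FedMinor uses at most $C$ clients and
\[
\E\|\hat h-g^{[J]}\|^2\le K\left\{\dist^2(g^{[J]},\mathcal E)+\frac{\dim\mathcal E+\min(n,d)}{N_*}\right\},
\]
where $K$ depends only on $(k,\omega,J)$.
\end{theorem}

The proof is in Appendix~A. No warm start is needed, and heterogeneity leaves no bias term. With the full working model, the Hermite components of degrees $2$ to $J$ of an arbitrary shared function are estimated with squared error $O(d^J/N_*)$.

We now show that $N_*$ cannot be improved. Let $dv$ be the uniform probability measure on the unit sphere, and define
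\[
\mathcal N=\Big\{\,x\mapsto\int a(v)\,\sigma(v^\top x)\,dv\;:\;\int a\,dv=0,\ \int a^2dv\le1\Big\}.
\]
This is the unit ball of the ReLU kernel space, restricted to balanced output weights. Put
\[
R(N)=\max_{J\in\{2,4,6,\dots\}}\min\Big\{\frac{d^J}{N},\,d^{-J}\Big\},\qquad
\ell=\begin{cases}\log d/\log(ed/n),&n<d,\\ 1,&n\ge d.\end{cases}
\]
The function $R(N)$ is the staircase rate of high-dimensional kernel regression with $N$ observations (compare Ghorbani et al., 2021; Lu et al., 2023). The odd steps are absent because $\sigma_j=0$ for odd $j\ge3$. We always have $\ell\le\log d$, and $\ell\le1/\epsilon$ when $n\le d^{1-\epsilon}$.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
Fix $k\ge1$, $\omega\le\omega_0(k)$ and $p\le p_0(k,\omega)$. In what follows, infima are over all estimators with access to the raw data, and suprema are over members of $\mathcal P(k,\omega,p)$ with $g\in\mathcal N$.
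\begin{enumerate}
\item[(a)] For each even $J\ge2$ there is $K$ such that, for $d\ge K$, $n\ge3$ and $C\ge1$,
\[
\inf_{\hat F}\sup\E\|\hat F-g^{(J)}\|^2\ge\frac1K\min\Big\{\frac{d^J}{N_*},\,\frac{d^{-J}}{\ell^4}\Big\}.
\]
\item[(b)] For each $A>0$ there is $K$ such that, for $d\ge K$, $n\ge2k+1$, $C\ge K\log n$ and $nC\le d^A$,
\[
\frac{R(N_*)}{K\ell^4}\le\inf_{\hat g}\sup\E\|\hat g-g^\circ\|^2\le K\,R(N_*).
\]
The upper bound is attained in polynomial time, by FedMinor when $N_*\ge d^4$ and by the zero function otherwise.
\end{enumerate}
\end{theorem}

The proof is in Appendices~C and~D. Part (a) shows that the rate $d^J/N_*$ for unrestricted $g$ is optimal up to a constant, for every $n\ge2k+1$, once $N_*\ge\ell^4d^{2J}$. In the hard populations $\E\Pi_c\preceq(3k/2d)I$, so the cost does not come from a lack of diversity.

Wang, Tang and Li observed that their generalization bound worsens when a fixed amount of data is spread over more clients. Theorem~\ref{thm:minimax} gives the true size of this effect for the shared network. At fixed $nC$, spreading the data costs only a constant until $n$ falls to $d$, and costs $(d/n)^{2k}$ after that.

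\section{Neuron-Level Decomposition}

\subsection{Recovering the shared neurons}
Suppose that $g=\sum_{r=1}^m a_r\sigma(w_r^\top x)$ with unit vectors $w_r$ and known $m$. The following procedure returns the neurons themselves.
\begin{enumerate}
\item Run FedMinor with $J=2$ on half of the clients. Let $\hat S$ be a best rank-$m$ approximation of the output, and let $U$ be an $m$-dimensional space containing its range.
\item Run FedMinor with $\mathcal E=\Sym^2(\R^d)\oplus\Sym^4(U)$ on the other half, obtaining $\hat h$.
\item Draw $\theta$ uniformly from the unit sphere of $U$. Let $\hat w_1,\dots,\hat w_m$ be unit eigenvectors of $(\sigma_2/\sigma_4)\,\hat h^{(4)}(\cdot,\cdot,\theta,\theta)\,\hat S^+$ for its $m$ eigenvalues of largest modulus. With $\hat V=(\hat w_1,\dots,\hat w_m)$, let $\hat a$ be the diagonal of $\hat V^+\hat S(\hat V^+)^\top/\sigma_2$.
\end{enumerate}
Here $^+$ denotes the pseudoinverse. The last step is Jennrich's method (see Leurgans et al., 1993).

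\begin{theorem}[Neuron Recovery]\label{thm:neurons}
Let the conditions of Theorem~\ref{thm:upper} hold for each half of the clients. Suppose that all $|a_r|$ and the $m$th singular value of $(w_1,\dots,w_m)$ are at least $\beta>0$. There is $K=K(k,\omega,m,\beta)$ such that, if $N_*\ge Kd^2$, then with probability at least $0.9$, after relabeling,
\[
\max_r\Big(|\hat a_r-a_r|+\min_\pm\|\hat w_r\pm w_r\|\Big)\le\frac{Kd}{\sqrt{N_*}} .
\]
\end{theorem}

The proof is in Appendix~B. Changing the sign of $w_r$ changes $g$ only by a linear function. No orthogonality between shared and personalized neurons is assumed.

\subsection{The cost of a single neuron}
The lower bound in Theorem~\ref{thm:minimax} uses wide networks and accuracy that vanishes with $d$. The same exponent appears for one known neuron at constant accuracy.

\begin{theorem}[One Neuron]\label{thm:one}
Let $\omega\le\omega_0(k)$ and $0<p<1$. There is $K=K(k,p)$ with the following property. Let $d\ge K$ and $n\ge1$, let $w$ be a unit vector, and let $0\le a\le1/K$ and $0<\delta\le1/(Kn)$. Then two members of $\mathcal P(k,\omega,p)$ have shared parts $a\,\sigma(w^\top x)$ and $(a+\delta)\,\sigma(w^\top x)$, and their single-client laws satisfy
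\[
\mathbb P_1=\mathbb P_0\quad\text{if }n\le2k,\qquad\quad
\chi^2(\mathbb P_1\,\|\,\mathbb P_0)\le\frac{Kn\delta^2}{(1+d/n)^{2k}}\quad\text{for all }n .
\]
\end{theorem}

The proof is in Appendix~E. With $a=0$, the two hypotheses differ in whether the neuron $w$ is shared. By Le Cam's method, a reliable test needs $N_*\delta^2\ge1/K$. Conversely, for $p\le p_0$, Theorem~\ref{thm:upper} applies with $\mathcal E$ spanned by $ww^\top$. For each fixed $n\ge2k+1$ and all small $\delta$, the number of clients needed is therefore $\Theta(d^{2k}/\delta^2)$.

\section{Conclusion and Discussion}
The shared part of a neuron-wise personalized network can be learned from clients with only $2k+1$ observations each. The cost is a reduction of the sample size by the factor $(1+d/n)^{2k}$, and a simple reweighting of federated averaging attains it. For comparison, plain averaging has bias $\|\E u_c^\circ\|\le2\sqrt p$. Our results describe what it takes to remove this bias.

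Several limitations remain. We treat $k$ as fixed and known, and we do not optimize the dependence of the constants on it. The inputs are standard Gaussian at every client. FedMinor requires $p\le p_0$, whereas identification holds up to $1/2$. The lower bounds use the freedom of the noise distribution, and the exponent $2k$ also uses the affine terms $l_c$. Faster rates may be possible under known Gaussian noise or without those terms. Finally, we leave open the factor $\ell^4$ for $n$ just below $d$, and a factor $d^2$ in the number of clients between Theorems~\ref{thm:neurons} and~\ref{thm:one}.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Assumption~\ref{as:mom} gives $\|f_c\|\le1$, $\|u_c\|\le2$ and $\|P_c\|_F\le2$. For $l\ge2$ we have $|\tr(Y_1\cdots Y_l)|\le\prod_i\|Y_i\|_F$. The expansion of $W$ in traces therefore gives $L=L(k)\ge1$ such that
\begin{equation}\label{eq:lip}
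\|W(X)\|_{\op}\le L,\qquad\|W(X)-W(X')\|_{\op}\le L\|X-X'\|_F\qquad\text{if }\|X\|_F,\|X'\|_F\le4 .
\end{equation}

\begin{lemma}[Drift]\label{lem:drift}
Let $\mu=\sigma_2^{2k}\omega/2$. If $p\le p_0(k,\omega)$, then for every symmetric $H$ with $\|H\|_F\le2$, the matrices $W_c=W(P_c+H)$ satisfy
\[
\|W_c\Pi_c\|_{\op}\le L\|H\|_F,\qquad\E W_c\succeq\mu I,\qquad\E\langle W_c\circ(P_c+H),H\rangle\ge\mu\|H\|_F^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:lip} and $W(P_c)\Pi_c=0$.

Put $H_c=(I-\Pi_c)H(I-\Pi_c)$. Then $\|H-H_c\|_F^2\le2\|\Pi_cH\|_F^2$ and $\E\|\Pi_cH\|_F^2\le p\|H\|_F^2$. The matrices $P_c$ and $H_c$ act on orthogonal subspaces. The description of the eigenvalues of $W$ thus gives $W(P_c+H_c)\succeq e_k(P_c^2)(I-\Pi_c)$. Since $e_k(P_c^2)=\sigma_2^{2k}\omega_c\le4^k$, we obtain
\[
\E W_c\succeq\big(2\mu-4^kp-2L\sqrt{2p}\big)I\succeq\tfrac32\mu I
\]
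for small $p$.

Finally, $\langle W_c\circ(P_c+H),H\rangle=\tr(HW_cH)+\tr(HW_cP_c)$. As $P_c=\Pi_cP_c\Pi_c$,
\[
|\tr(HW_cP_c)|\le\|\Pi_cH\|_F\,\|W_c\Pi_c\|_{\op}\,\|P_c\|_F .
\]
The right side has expectation at most $2L\sqrt p\,\|H\|_F^2$, which is at most $\mu\|H\|_F^2/2$ for small $p$.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
Condition on the client and on an iterate $h$, and let $W_c=W(f_c^{(2)}-h^{(2)})$. Then $\Delta_c$ has mean $\bar\Delta_c=\operatorname{Proj}_{\mathcal E}[W_c\circ(f_c^{[J]}-h)]$, and
\[
\E\|\Delta_c-\bar\Delta_c\|^2\le s_*^2:=K\,\frac{\dim\mathcal E+\min(n,d)}{n}\Big(1+\frac dn\Big)^{2k}.
\]
\end{lemma}

\begin{proof}
The formula for the mean follows from independence of the batches. For a polynomial $\psi$ of degree at most $J$, Cauchy--Schwarz and Gaussian hypercontractivity give $\E[y^2\psi(x)^2]\le3^J\|\psi\|^2$. Hence
\begin{equation}\label{eq:cov}
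\E\langle\hat f_i-f_c^{[J]},\psi\rangle^2\le(K/n)\|\psi\|^2 .
\end{equation}

Write $X_i=X+E_i$ with $X=f_c^{(2)}-h^{(2)}$, and fix a unit vector $z$. Then $(\widehat W-W_c)z$ is a combination of boundedly many terms, each multilinear in some $s\in\{1,\dots,2k\}$ of the $E_i$. By independence and \eqref{eq:cov}, the second moment of such a term is at most $(K/n)^s$ times the squared norm of its coefficient tensor.

This squared norm is a product over the traces and the one matrix product in the term. Let the $Y_i$ denote powers of $X$, possibly the identity, so that $\|Y_i\|_F^2\le Kd$ and $\|Y_iz\|\le K$. Up to relabeling of the $E_i$, there are three cases.
\begin{itemize}
\item A trace $\tr(E_1Y_1\cdots E_rY_r)$ with $r\ge1$ contributes $\prod_i\|Y_i\|_F^2\le Kd^r$.
\item A trace containing no $E_i$ contributes at most $K$.
\item The product $Y_0E_1Y_1\cdots E_rY_rz$ contributes $\|Y_rz\|^2\prod_{i<r}\|Y_i\|_F^2\le Kd^r$.
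\end{itemize}
Consequently
\begin{equation}\label{eq:Wvar}
\E\|(\widehat W-W_c)z\|^2\le K\sum_{s=1}^{2k}\Big(\frac dn\Big)^s\le K\,\frac{\min(n,d)}n\Big(1+\frac dn\Big)^{2k}.
\end{equation}
Applying this to the fibers of a tensor gives the same bound for $\E\|(\widehat W-W_c)\circ\psi\|^2$ when $\|\psi\|=1$. In particular, $\E\|\widehat W\circ\psi\|^2\le K(1+d/n)^{2k}$.

Now $\Delta_c-\bar\Delta_c$ is the projection onto $\mathcal E$ of
\[
(\widehat W-W_c)\circ(f_c^{[J]}-h)+\widehat W\circ(\hat f_{2k+1}-f_c^{[J]}).
\]
The first term is controlled by \eqref{eq:Wvar}. For the second, let $\psi$ run through an orthonormal basis of $\mathcal E$. Self-adjointness, independence and \eqref{eq:cov} give
\[
\sum_\psi\E\langle\hat f_{2k+1}-f_c^{[J]},\widehat W\circ\psi\rangle^2\le K\,\frac{\dim\mathcal E}n\Big(1+\frac dn\Big)^{2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
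Take $\eta=\mu/(9L^2)$ and $\varrho=\eta\mu/2$. The number of clients used is at most $C/2+T$. This is at most $C$ when $C\ge K_0\log n$.

A subscript $+$ denotes the components of degrees $3$ to $J$. Let $h_+^*$ be the projection of $g_+$ onto $\mathcal E_+$, and put $r=g_+-h_+^*$, so that $\|r\|=\dist(g^{[J]},\mathcal E)$. For the current iterate write $H=S-h^{(2)}$ and $e=h_+^*-h_+$. Before projection onto $\mathcal E$, the two components of $\bar\Delta_c$ are
\[
W_c\circ(P_c+H)\qquad\text{and}\qquad W_c\circ(e+r+u_{c,+}).
\]
Applying $\Pi_c$ to the first index leaves $u_c^{(j)}$ unchanged. Lemma~\ref{lem:drift} therefore bounds both $\|W_c\circ P_c\|$ and $\|W_c\circ u_{c,+}\|$ by $2L\|H\|_F$.

The projections onto the unit balls do not increase the distances to $S$ and $h_+^*$. Let $H'$ and $e'$ be the errors after round $t$. Conditionally on the past, the two lemmas give
\begin{align*}
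\E\|H'\|_F^2&\le(1-2\eta\mu+9\eta^2L^2)\|H\|_F^2+\eta^2s_*^2/B_t=(1-2\varrho)\|H\|_F^2+\eta^2s_*^2/B_t,\\
\E\|e'\|^2&\le(1-2\eta\mu)\|e\|^2+2\eta L\|e\|\big(\|r\|+2\|H\|_F\big)\\
&\qquad+3\eta^2L^2\big(\|e\|^2+\|r\|^2+4\|H\|_F^2\big)+\eta^2s_*^2/B_t\\
&\le(1-\varrho)\|e\|^2+K_1\big(\|r\|^2+\|H\|_F^2\big)+\eta^2s_*^2/B_t .
\end{align*}
The last step uses $2xy\le\mu x^2+y^2/\mu$, and $K_1$ depends only on $(k,\omega)$.

Let $z_t$ be the expectation of $\|e\|^2+(1+K_1/\varrho)\|H\|_F^2$ after round $t$. Then $z_0\le K$ and
\[
z_t\le(1-\varrho)z_{t-1}+K\|r\|^2+Ks_*^2/B_t .
\]
Our choices give $(1-\varrho)^T\le1/(nC)$ and $\sum_t(1-\varrho)^{T-t}/B_t\le K/C$. Hence $z_T\le K(\|r\|^2+s_*^2/C)$. The theorem follows because $\|\hat h-g^{[J]}\|^2=\|H\|_F^2+\|e\|^2+\|r\|^2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:id}(a) and~\ref{thm:neurons}}

\begin{proof}[Proof of Theorem~\ref{thm:id}(a)]
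Define $G(S')=\E\,e_{k+1}\big((f_c^{(2)}-S')^2\big)\ge0$, so that $G(S)=0$. The gradient of $e_{k+1}(X^2)$ is $2W(X)X$, and this has an unbiased estimate from $2k+1$ observations. The law of a client's sample thus determines $\nabla G$, and hence the set of minimizers of $G$.

Suppose that $G(S-H)=0$ and that $H$ has rank $r\ge1$. Then $\operatorname{rank}(P_c+H)\le k$ almost surely. On $\{\omega_c>0\}$ the matrix $P_c$ has rank $k$, and $\Pi_c$ projects onto its range. Let $s$ be the dimension of the intersection of the ranges of $P_c$ and $H$. The rank inequality of Marsaglia and Styan (1974), applied to these symmetric matrices, reads $\operatorname{rank}(P_c+H)\ge k+r-2s$. If $\Pi_H$ projects onto the range of $H$, it follows that $\tr(\Pi_c\Pi_H)\ge s\ge r/2$. This contradicts $\|\E[\Pi_c\mid\omega_c>0]\|_{\op}<1/2$. So $S$ is the unique minimizer and is determined.

Given $S$, the law of $2k+1$ observations determines $\bar W=\E W(P_c)$ and $\E[W(P_c)\circ f_c^{(j)}]$ for every $j\ge2$. By \eqref{eq:kill}, the latter equals $\bar W\circ g^{(j)}$. A unit vector in the kernel of $\bar W$ would lie in the range of $\Pi_c$ almost surely on $\{\omega_c>0\}$, which is excluded. Hence $\bar W\succ0$, and every $g^{(j)}$ with $j\ge2$ is determined.
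\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neurons}]
Let $V=(w_1,\dots,w_m)$. The matrix $S=\sigma_2V\operatorname{diag}(a)V^\top$ has rank $m$, and its nonzero singular values are at least $\sigma_2\beta^3$. Also $|a_r|\le K$, because $\|S\|_F\le1$.

Truncation to rank $m$ at most doubles the error, so Theorem~\ref{thm:upper} gives $\E\|\hat S-S\|_F^2\le Kd^2/N_*$. Since $w_r=SS^+w_r$, we have $\dist(w_r,U)\le K\|\hat S-S\|_F$. Now $g^{(3)}=0$ and $g^{(4)}=\sigma_4\sum_ra_rw_r^{\otimes4}$. In the second run, therefore, $\dist(g^{[4]},\mathcal E)\le K\|\hat S-S\|_F$. Apply Theorem~\ref{thm:upper} again, conditionally on the first half of the clients. By Markov's inequality, with probability at least $0.95$,
\[
\|\hat S-S\|_F+\|\hat h^{(4)}-g^{(4)}\|\le\varepsilon:=Kd/\sqrt{N_*}.
\]
We work on this event. The hypothesis on $N_*$ lets us take $\varepsilon$ smaller than any given constant.

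Then $\hat S$ has rank $m$ and $\|\hat S^+-S^+\|_{\op}\le K\varepsilon$. The matrix $\hat Y$ in the third step is thus within $K\varepsilon$ of
\[
Y=V\operatorname{diag}\big((w_r^\top\theta)^2\big)V^+ .
\]
The vectors $w_r$ and $w_r\pm w_s$, for $r\ne s$, have projections onto $U$ of length at least $\beta/2$. With probability at least $0.95$, their inner products with $\theta$ all exceed $1/K$ in absolute value. The numbers $(w_r^\top\theta)^2$ are then separated from each other and from zero by $1/K$.

The matrix $Y$ is diagonal in a basis formed by the $w_r$ and an orthonormal basis of their orthogonal complement. This basis has condition number at most $K$. By the Bauer--Fike theorem and continuity of eigenvalues, $\hat Y$ has exactly one eigenvalue $\hat\lambda_r$ within $K\varepsilon$ of each $(w_r^\top\theta)^2$, and its other eigenvalues have modulus at most $K\varepsilon$. Each $\hat\lambda_r$ is real, since nonreal eigenvalues come in conjugate pairs. Its unit eigenvector satisfies $\|(Y-\hat\lambda_rI)\hat w_r\|\le K\varepsilon$. Expanding in the eigenbasis of $Y$ gives $\min_\pm\|\hat w_r\pm w_r\|\le K\varepsilon$. After fixing the signs, $\|\hat V^+-V^+\|_{\op}\le K\varepsilon$, and the bound for $\hat a$ follows.
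\end{proof}

\section{Tools for the Lower Bounds}

\subsection{A likelihood that is affine in the weights}
Let $\xi,\xi'$ be independent standard normal variables. The function $\phi(z)=\sigma(z)-z/2-\E\sigma(\xi)$ is even and has Gaussian mean zero. Let $r_\pm(\cdot\mid z)$ be the density of $\pm(\phi(z)-\phi(\xi))+\xi'$. Its mean is $\pm\phi(z)$. Averaging over $z\sim N(0,1)$ gives the same symmetric density $\bar r$ for both signs. Define the density $q(y)=\bar r(y)/2+e^{-|y|}/4$ and the functions
\[
F_0(z,y)=\frac{r_+(y\mid z)+r_-(y\mid z)-2\bar r(y)}{8(2k+1)\,q(y)},\qquad
F_1(z,y)=\frac{r_+(y\mid z)-r_-(y\mid z)}{8(2k+1)\,q(y)} .
\]
Let $Q=N(0,I_d)\otimes q$, and let $\mathcal H$ be the space of mean-zero functions in $L^2(Q)$.

A \emph{slot} is a triple $(s,b,v)$ with $|b|\le s\le1$ and $\|v\|=1$. It is \emph{active} if $b\ne0$. Its function is
\[
f_{s,b,v}(x,y)=sF_0(v^\top x,y)+bF_1(v^\top x,y).
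\]
Directly from the definitions,
\[
f_{s,b,v}\ge-\frac1{2(2k+1)},\qquad\int f_{s,b,v}\,q\,dy=0,\qquad\int y\,f_{s,b,v}\,q\,dy=\frac{b\,\phi(v^\top x)}{4(2k+1)} .
\]
The $F_i$ are square integrable, because $r_\pm$ are bounded and $\int e^{|y|}\bar r\,dy<\infty$. For each $y$ they are even in $z$ and have Gaussian mean zero. Their Hermite expansions in $z$ therefore start at degree two, which gives a constant $K_2=K_2(k)$ with
\begin{equation}\label{eq:corr}
|\langle f_{s,b,v},f_{s',b',v'}\rangle|\le K_2\,(v^\top v')^2 .
\end{equation}

Let $f$ be a sum of at most $2k+1$ terms, each a slot function or an average of slot functions. Then $1+f\ge1/2$, and $(1+f)Q$ is a probability distribution with marginals $N(0,I_d)$ and $q$. These are our client distributions. We multiply all responses by an absolute constant, at most one, so that $\E y^4\le1$. A slot then contributes $\gamma b\,\phi(v^\top x)$ to the regression function, where $\gamma=\gamma(k)\in(0,1)$. Thus an active slot is one ReLU neuron plus an affine function, while an inactive slot changes only the noise.

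\subsection{An algebra of populations}
A \emph{configuration} is a finite multiset of slots, in which slots with $s=0$ are discarded. Its function is the sum of its slot functions. We multiply signed measures on configurations by convolution with respect to union. The unit $1$ is the point mass at the empty configuration.

A signed measure $\pi$ has moments $m_j(\pi)=\int f^{\otimes j}d\pi\in\mathcal H^{\otimes j}$, for $j\ge0$. They satisfy
\[
m_j(\pi\pi')=\sum_{i=0}^j\binom ji\operatorname{sym}\big(m_i(\pi)\otimes m_{j-i}(\pi')\big).
\]
We use this formula to multiply arbitrary sequences of symmetric tensors. For $e\in\mathcal H$, let $\partial_e$ be the sequence with $m_1=e$ and all other terms zero. Let $E_e$ be the sequence with $m_j=e^{\otimes j}$. For $f\in\mathcal H$ and observations $o_i=(x_i,y_i)$, define
\[
\mathsf L(f;\pi)=\sum_{I\subseteq[n]}m_{|I|}(\pi)\big((o_i)_{i\in I}\big)\prod_{i\notin I}\big(1+f(o_i)\big).
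\]
When $\pi$ is a measure, this equals $\int\prod_i(1+f(o_i)+f'(o_i))\,d\pi(f')$. For a probability measure it is thus the density, with respect to $Q^n$, of a client whose configuration is drawn from $\pi$. Moreover, $\mathsf L(f+e;\pi)=\mathsf L(f;E_e\pi)$, and the derivative of $\mathsf L(f;\pi)$ in the direction $e$ is $\mathsf L(f;\partial_e\pi)$. Put
\[
\tau=2n(2k+1),\qquad\|\pi\|_\tau^2=\sum_{j\ge0}\frac{\tau^j}{j!}\|m_j(\pi)\|^2 .
\]

\begin{lemma}\label{lem:prod}
If $f\in\mathcal H$, $1+f\ge1/2$ and $1\le r\le2k+1$, then
\[
\int\frac{\mathsf L(f;\pi_1\cdots\pi_r)^2}{\mathsf L(f;1)}\,dQ^n\le\prod_{i=1}^r\|\pi_i\|_\tau^2 .
\]
\end{lemma}

\begin{proof}
Let $m_j$ be the moments of the product, and expand the square. A cross term with $I\ne I'$ vanishes when we integrate an observation in their symmetric difference. The diagonal terms sum to at most
\[
\sum_j\binom nj2^j\|m_j\|^2\le\sum_j\frac{(2n)^j}{j!}\|m_j\|^2 .
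\]
The rest is the standard estimate for Wick products. The multinomial coefficients of order $j$ sum to $r^j$, so the triangle and Cauchy--Schwarz inequalities give
\[
\|m_j\|^2\le r^j\sum_{j_1+\dots+j_r=j}\frac{j!}{j_1!\cdots j_r!}\prod_i\|m_{j_i}(\pi_i)\|^2 .
\]
Substitute this and use $2nr\le\tau$.
\end{proof}

\subsection{Measures on one slot}
We use these standard facts about the sphere. The space of spherical harmonics of degree $i$ has dimension $d_i$, which is nondecreasing in $i$ and of order $d^i$ for fixed $i$. The squares of an orthonormal basis of this space sum to $d_i$ at every point. A positive semidefinite kernel $\Phi(v^\top v')$ with $\Phi$ even acts on this space as a scalar $\Phi_i$. By parity and by taking the trace,
\begin{equation}\label{eq:harm}
\Phi_i=0\ \text{ for odd }i,\qquad 0\le\Phi_i\le\Phi(1)/d_i .
\end{equation}
The kernel $(v^\top v')^J$ acts on degree $J$ as $J!/\big(d(d+2)\cdots(d+2J-2)\big)$. Finally, $\int(v^\top v')^{2j}dv\le2^jj!/d^j$.

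Put $\vartheta=2K_2\tau/d$. Consider a signed measure $\nu(ds,db)\,a(v)\,dv$ on one slot, and write $\|\nu\|$ for total variation and $\|a\|$ for the $L^2$ norm. By \eqref{eq:corr} and the Schur test, its moments satisfy
\begin{equation}\label{eq:slot}
\frac{\tau^j}{j!}\|m_j\|^2\le\|\nu\|^2\|a\|^2\vartheta^j .
\end{equation}
We call $n$ \emph{small} if $n\le d/K_3$. Here $K_3=K_3(k)\ge2$ is chosen so that $\vartheta\le\min\{1/2,(n/(ed))^{1/2}\}$ for small $n$.

Fix an integer $M\ge1$. By the Markov brothers' inequality, $|P'(0)|\le2M^2\max_{[0,1]}|P|$ for polynomials $P$ of degree at most $M$. By Hahn--Banach, the functional $P\mapsto P'(0)$ is represented by a signed measure on $[0,1]$ of total variation at most $2M^2$. Let $\kappa$ be half the difference of its images under $t\mapsto(t,t)$ and $t\mapsto(t,-t)$. Then
\begin{equation}\label{eq:stencil}
\|\kappa\|\le2M^2,\qquad\int P(s,b)\,d\kappa=\frac{\partial P}{\partial b}(0,0)\quad\text{whenever }\deg P\le M .
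\end{equation}

Let $\lambda'$ be the equal mixture of three laws: the point mass at $(0,0)$, the uniform law on $\{(1,1),(1,-1)\}$, and $|\kappa|/\|\kappa\|$. Let $\lambda_0$ be its image under $(s,b)\mapsto(s,0)$, and let $\lambda=(\lambda'+\lambda_0)/2$. Define the one-slot measures
\[
\Lambda=\lambda\otimes dv,\qquad\Lambda_0=\lambda_0\otimes dv,\qquad D=\Lambda-\Lambda_0,\qquad D_0=\Lambda_0-1,\qquad Z_a=\kappa\otimes a(v)\,dv .
\]
As measures, they satisfy
\begin{equation}\label{eq:dom}
1\le3\Lambda_0,\quad\Lambda_0\le2\Lambda,\quad|D_0|\le4\Lambda_0,\quad|D|\le3\Lambda,\quad|Z_a|\le12M^2\|a\|_\infty\Lambda .
\end{equation}

We have $m_0(D_0)=m_0(D)=0$. Also $m_1(D)=0$, because $\lambda$ is symmetric in $b$. By \eqref{eq:stencil}, the moments of $Z_a$ up to order $M$ agree with those of $\partial_{e[a]}$, where
\[
e[a]=\int a(v)F_1(v^\top x,y)\,dv .
\]
For small $n$, \eqref{eq:slot} therefore gives
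\begin{equation}\label{eq:sizes}
\|D_0\|_\tau^2\le K\frac nd,\qquad\|D\|_\tau^2\le K\Big(\frac nd\Big)^2,\qquad\|Z_a-\partial_{e[a]}\|_\tau^2\le8M^4\|a\|^2\vartheta^{M+1}.
\end{equation}
None of our constants depends on $M$.

Under $\Lambda^k$ or $\Lambda^k\Lambda_0^k$, at most $k$ slots are active. Rotation invariance gives $\E\Pi_c\preceq(k/d)I$. With probability at least $6^{-k}$, there are $k$ active slots with $|b|=1$. Their directions are independent and uniform, so $\E\det(V_c^\top V_c)=\prod_{i<k}(1-i/d)$ on this event. For $d\ge2k$ it follows that $\E\omega_c\ge2\omega_0$, where we define
\[
\omega_0(k)=\tfrac12(\gamma^2/24)^k .
\]

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{Proof of part (a)}
Suppose first that $n$ is small. Take
\[
M=\Big\lceil\frac{2(J+2k)\log d}{\log(1/\vartheta)}\Big\rceil\le K\ell,\qquad\varepsilon=\frac{\varepsilon_0}{M^2},
\]
where $\varepsilon_0=\varepsilon_0(k)\le1/2$ is chosen below. Since $\vartheta\le1/2$, we have
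\begin{equation}\label{eq:M}
M^4\vartheta^M\le K\vartheta^{M/2}\le Kd^{-J-2k}.
\end{equation}

\textbf{Step 1: the shared networks.} Let $\chi_1,\dots,\chi_{d_J}$ be an orthonormal basis of the harmonics of degree $J$. For $\alpha\in[-d_J^{-1/2},d_J^{-1/2}]^{d_J}$, define
\[
\chi_\alpha=\sum_i\alpha_i\chi_i,\qquad a_\alpha=\varepsilon\Big(\sin\chi_\alpha-\int\sin\chi_\alpha\,dv\Big),\qquad f_\alpha=\int f_{1,a_\alpha(v),v}\,dv .
\]
Here $|a_\alpha|\le2\varepsilon\le1$, so $f_\alpha$ is an average of slot functions. It equals a fixed function plus $e[a_\alpha]$. As $a_\alpha$ is even and has mean zero, $f_\alpha$ contributes
\[
g_\alpha=\gamma\int a_\alpha(v)\,\sigma(v^\top x)\,dv\in\mathcal N
\]
to the regression function.

\textbf{Step 2: a population that compensates for $g_\alpha$.} Treat $D_0,D,Z$ as commuting variables, and consider the formal series
\[
\Psi=(1+D_0+D)^k(1+D_0)^k\exp(-Z).
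\]
Let $\Psi_{r,t}$ be the sum of its monomials $D_0^lD^iZ^j$ with $i+j\le r$ and $l+i+j\le t$. Then
\[
\frac{\partial\Psi_{k,2k}}{\partial Z}=-\Psi_{k-1,2k-1}.
\]
From now on we evaluate these polynomials at the measures $D_0$, $D$ and $Z=Z_{a_\alpha}$, and we put $\pi_\alpha=\Psi_{k,2k}$.

The measure $\pi_\alpha$ has total mass one. Its monomials without $Z$ sum to $\pi=\Lambda^k\Lambda_0^k$. Pad any other monomial with factors $1$ until it has $2k$ factors. At most $k$ of these are $D$ or $Z$, and at least one is $Z$. By \eqref{eq:dom}, the monomial is bounded in absolute value by $K\varepsilon_0\pi$. For small $\varepsilon_0$ we conclude that
\[
\tfrac12\pi\le\pi_\alpha\le\tfrac32\pi .
\]
So $\pi_\alpha$ is a probability measure on configurations with at most $2k$ slots, of which at most $k$ are active.

Give a client with configuration function $f$ the distribution $(1+f_\alpha+f)Q$. The resulting model has shared part $g_\alpha$, and it satisfies $\E\omega_c\ge\omega_0$ and $\E\Pi_c\preceq(3k/2d)I$. It belongs to $\mathcal P(k,\omega,p)$ for $d\ge K$. One client's sample has density $p_\alpha=\mathsf L(f_\alpha;\pi_\alpha)$. The empty configuration has probability at least $3^{-2k}/2$, so
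\begin{equation}\label{eq:floor}
p_\alpha\ge\mathsf L(f_\alpha;1)/K .
\end{equation}

\textbf{Step 3: the Fisher information.} Let $\zeta_i=\partial a_\alpha/\partial\alpha_i$ and $e_i=e[\zeta_i]$. The function $\zeta_i$ is $\varepsilon\chi_i\cos\chi_\alpha$ minus its mean, so $\|\zeta_i\|\le\varepsilon$. Differentiating both arguments of $\mathsf L$ gives $\partial p_\alpha/\partial\alpha_i=\mathsf L(f_\alpha;\Xi_i)$, where
\begin{align*}
\Xi_i&=\partial_{e_i}\Psi_{k,2k}-Z_{\zeta_i}\Psi_{k-1,2k-1}\\
&=(\partial_{e_i}-Z_{\zeta_i})\,\Psi_{k,2k}+Z_{\zeta_i}\,(\Psi_{k,2k}-\Psi_{k-1,2k-1}).
\end{align*}
We bound the factors in turn.

Since $\int a_\alpha\,dv=0$, \eqref{eq:harm} gives $\|e[a_\alpha]\|^2\le K/d^2$. Together with \eqref{eq:sizes} and $M^4\|a_\alpha\|^2\le1$, this yields
\[
\|Z_{a_\alpha}\|_\tau^2\le Kn/d^2+K\vartheta^2\le K(n/d)^2 .
\]
So each factor $D$ or $Z$ has squared norm at most $K(n/d)^2$, and each factor $D_0$ has squared norm at most $Kn/d$. A monomial of $\Psi_{k,2k}-\Psi_{k-1,2k-1}$ has either $k$ factors among $D$ and $Z$, or $2k$ factors in all. In both cases the product of the squared norms of its factors is at most $K(n/d)^{2k}$. For any monomial of $\Psi_{k,2k}$, this product is at most $K$.

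Next, \eqref{eq:sizes} and \eqref{eq:M} give
\[
\sum_i\|\partial_{e_i}-Z_{\zeta_i}\|_\tau^2\le K\varepsilon^2d^{-2k}.
\]
Writing $\bar F_1=\int F_1(v^\top x,y)\,dv$, we have
\[
e_i=\varepsilon\int\chi_i(v)\cos\chi_\alpha(v)\,\big(F_1(v^\top x,y)-\bar F_1\big)\,dv .
\]
Bessel's inequality in $v$ gives $\sum_i\|e_i\|^2\le K\varepsilon^2$. Hence $\sum_i\|Z_{\zeta_i}\|_\tau^2\le K\varepsilon^2n$.

Let $\mathcal I_i(\alpha)=C\int(\partial p_\alpha/\partial\alpha_i)^2/p_\alpha\,dQ^n$ be the Fisher information of all clients for $\alpha_i$. Use \eqref{eq:floor}, and apply Lemma~\ref{lem:prod} to each of the boundedly many terms of $\Xi_i$. We obtain
\begin{equation}\label{eq:fisher}
\sum_i\mathcal I_i(\alpha)\le KC\varepsilon^2\big(d^{-2k}+n(n/d)^{2k}\big)\le K\varepsilon^2N_* .
\end{equation}

If $n$ is not small, take $M=1$, $\varepsilon=1/2$ and $\pi_\alpha=\pi$. Revealing the configurations can only increase the information, so $\mathcal I_i\le2nC\|e_i\|^2$. In this case $nC\le KN_*$, so again $\sum_i\mathcal I_i(\alpha)\le K\varepsilon^2N_*$.

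\textbf{Step 4: the van Trees inequality.} Give the $\alpha_i$ independent priors with densities proportional to $\cos^2(\pi\sqrt{d_J}\,\alpha_i/2)$, where $\pi$ now denotes the number. Each prior has Fisher information $\pi^2d_J$. Let $\psi_i(\alpha)=\int a_\alpha\chi_i\,dv$. Since $\sum_i\chi_i^2=d_J$ and $\|\chi_\alpha\|\le1$,
\[
\sum_i\frac{\partial\psi_i}{\partial\alpha_i}=\varepsilon\,d_J\int\cos\chi_\alpha\,dv\ge\frac{\varepsilon d_J}2 .
\]
The densities $p_\alpha$ are positive and smooth in $\alpha$. The multivariate van Trees inequality (Gill and Levit, 1995) therefore gives, for any estimators $\hat\psi_i$,
\[
\sum_i\E(\hat\psi_i-\psi_i)^2\ge\frac{\big(\sum_i\E\,\partial\psi_i/\partial\alpha_i\big)^2}{\sum_i\big(\E\,\mathcal I_i+\pi^2d_J\big)}\ge\frac1K\min\Big\{\frac{d_J^2}{N_*},\,\varepsilon^2\Big\}.
\]

Finally, $g_\alpha^{(J)}=\gamma\sigma_J\int a_\alpha(v)\,v^{\otimes J}dv$. The tensors $\int\chi_i(v)\,v^{\otimes J}dv$ are orthogonal and have a common squared norm of order $d^{-J}$. They are also orthogonal to the corresponding tensors for harmonics of other degrees. Taking coordinates along them turns any $\hat F$ into estimators $\hat\psi_i$ with
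\[
\|\hat F-g_\alpha^{(J)}\|^2\ge K^{-1}d^{-J}\sum_i(\hat\psi_i-\psi_i)^2 .
\]
Part (a) follows because $\varepsilon^2\ge1/(K\ell^4)$. \qed

\subsection{Proof of part (b)}
If $N_*<d^4$, then $R(N_*)=d^{-2}$. Otherwise, let $J\ge2$ be the largest even integer with $d^{2J}\le N_*$. Then $J\le A/2$ and
\[
R(N_*)=\max\{d^J/N_*,\ d^{-J-2}\}.
\]
The lower bound follows from part (a), at degree $2$ in the first case and at degrees $J$ and $J+2$ in the second.

For the upper bound, let $g_a$ be the network with output weights $a$. Then $\|g_a^\circ\|^2$ is the quadratic form in $a$ of the even kernel $\sum_{j\ge2}\sigma_j^2(v^\top v')^j$. For $g_a\in\mathcal N$, \eqref{eq:harm} gives $\|g_a^\circ\|^2\le Kd^{-2}$. This settles the case $N_*<d^4$.

Otherwise, let $a'$ be the part of $a$ of harmonic degree at most $J$, and put $J'=2J+2$. By \eqref{eq:harm} and the Schur test,
\[
\|g_a^\circ-g_{a'}^\circ\|^2\le Kd^{-J-2},\qquad
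\|g_{a'}^\circ-g_{a'}^{[J']}\|^2\le\int(v^\top v')^{2J+4}dv\le Kd^{-J-2}.
\]
Take $\mathcal E_2=\Sym^2(\R^d)$. Let $\mathcal E_+$ consist of the tuples $(g_{a'}^{(3)},\dots,g_{a'}^{(J')})$ as $a'$ ranges over all functions of harmonic degree at most $J$. Then $\dim\mathcal E\le Kd^J$, and
\[
\dist^2(g_a^{[J']},\mathcal E)+\|g_a^\circ-g_a^{[J']}\|^2=\dist^2(g_a^\circ,\mathcal E)\le Kd^{-J-2}.
\]
Theorem~\ref{thm:upper}, applied at degree $J'$, gives risk at most $K(d^{-J-2}+d^J/N_*)\le KR(N_*)$. \qed

\section{Proofs of Theorems~\ref{thm:one} and~\ref{thm:id}(b)}

Use the measures of Appendix~C with $M=1$. Write $a=\gamma t_0$ and $\delta=\gamma t_1$. By taking $K$ large in the statement, we may assume that $t_0\le1/2$ and that $nt_1$ is as small as we need in terms of $k$ and $p$. Put $f_t=f_{1,t,w}$ and $e=F_1(w^\top x,y)$, so that $f_t=f_{t_0}+(t-t_0)e$.

A client's state consists of a number $t\in[-1,1]$ and a configuration with function $f$. Its distribution is $(1+f_t+f)Q$. If $\gamma t$ differs from the shared weight, the client uses one additional personalized neuron, in the direction $w$.

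Suppose that $n$ is small. For $d\ge K$ this includes all $n\le2k$. By Bernstein's inequality, polynomials $P$ of degree at most $n$ satisfy $|P'|\le2n\max_{[-1,1]}|P|$ on $[0,3/4]$. By Hahn--Banach, there is a signed measure $\nu$ on $[-1,1]$ such that
\[
\|\nu\|\le2nt_1,\qquad\int P\,d\nu=P(t_0+t_1)-P(t_0)\quad\text{whenever }\deg P\le n .
\]
Let $\bar\nu=|\nu|/\|\nu\|$ and $\Gamma=\Lambda^k-D^k$. When $D=\Lambda-\Lambda_0$ is expanded, every term of $\Gamma$ contains a factor $\Lambda_0$. Hence $|\Gamma|\le K\Lambda^{k-1}\Lambda_0$ by \eqref{eq:dom}. Writing $[t]$ for the point mass at $t$, define
\begin{align*}
\pi^{(0)}&=(1-\tfrac p2)\,[t_0]\otimes\Lambda^k+\tfrac p2\,\bar\nu\otimes\Lambda^{k-1}\Lambda_0,\\
\pi^{(1)}&=(1-\tfrac p2)\,[t_0+t_1]\otimes\Lambda^k+\Big\{\tfrac p2\,\bar\nu\otimes\Lambda^{k-1}\Lambda_0-(1-\tfrac p2)\,\nu\otimes\Gamma\Big\}.
\end{align*}
The measure in braces has mass $p/2$, and it is nonnegative when $nt_1\le p/K$. So both are probability measures.

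Assign them the shared weights $a$ and $a+\delta$. In the first component of each population, no additional neuron is needed. In the second, at most $k-1$ slots are active, so there is room for one. Moreover, $\E\omega_c\ge\omega_0$ and $\E\Pi_c\preceq(k/d+p/2)I$. Both models belong to $\mathcal P(k,\omega,p)$ for $d\ge K$.

The function $t\mapsto\mathsf L(f_t;\Gamma)$ is a polynomial of degree at most $n$. By the choice of $\nu$, the two single-client densities therefore satisfy
\[
p_1-p_0=(1-\tfrac p2)\big\{\mathsf L(f_{t_0+t_1};D^k)-\mathsf L(f_{t_0};D^k)\big\}=(1-\tfrac p2)\,\mathsf L\big(f_{t_0};(E_{t_1e}-1)D^k\big).
\]
The moments of $E_{t_1e}-1$ start at order one, and those of $D$ start at order two. All moments of the product up to order $2k$ thus vanish, and $p_1=p_0$ when $n\le2k$.

For general small $n$, we have $p_0\ge\mathsf L(f_{t_0};1)/K$ and
\[
\|E_{t_1e}-1\|_\tau^2=\exp(\tau t_1^2\|e\|^2)-1\le Knt_1^2 .
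\]
Lemma~\ref{lem:prod} and \eqref{eq:sizes} give $\chi^2(\mathbb P_1\|\mathbb P_0)\le Kn\delta^2(n/d)^{2k}$, as required.

If $n$ is not small, use the populations $[t_0]\otimes\Lambda^k$ and $[t_0+t_1]\otimes\Lambda^k$. Convexity of the $\chi^2$ divergence gives
\[
\chi^2(\mathbb P_1\|\mathbb P_0)\le(1+2t_1^2\|e\|^2)^n-1\le Kn\delta^2 .
\]
This suffices because $1+d/n\le K$, and Theorem~\ref{thm:one} is proved.

Theorem~\ref{thm:id}(b) follows, apart from its last sentence. To remove the affine terms, let $r_\pm(\cdot\mid z)$ be the density of $\pm\sigma(z)+\xi'$, and let $\bar r$ be the standard normal density. The client distributions remain valid and have uniformly bounded fourth moments, and a slot now contributes a multiple of $b\,\sigma(v^\top x)$. The identity $p_1=p_0$ used only that slot functions are linear in $(s,b)$ and that $m_0(D)=m_1(D)=0$. It therefore still holds. We decrease $\omega_0(k)$, if necessary, to allow for the new scaling of the responses. \qed

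\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Block, J. L., Srinivasan, S., Collins, L., Mokhtari, A. and Shakkottai, S. (2024). Provable meta-learning with low-rank adaptations. arXiv:2410.22264.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80.

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60.

Collins, L., Hassani, H., Mokhtari, A. and Shakkottai, S. (2021). Exploiting shared representations for personalized federated learning. \emph{ICML}.

Collins, L., Hassani, H., Soltanolkotabi, M., Mokhtari, A. and Shakkottai, S. (2024). Provable multi-task representation learning by two-layer ReLU neural networks. \emph{ICML}.

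Derezi\'nski, M. and Mahoney, M. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. \emph{NeurIPS}.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Fan, Z., Zhang, X., Li, G. and Wang, D. (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.

Janzamin, M., Sedghi, H. and Anandkumar, A. (2015). Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

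Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020). Meta-learning for mixed linear regression. \emph{ICML}.

Leurgans, S., Ross, R. and Abel, R. (1993). A decomposition for three-way arrays. \emph{SIAM Journal on Matrix Analysis and Applications}, 14.

Lu, W., Zhang, H., Li, Y., Xu, M. and Lin, Q. (2023). Optimal rate of kernel regression in large dimensions. arXiv:2309.04268.

Marsaglia, G. and Styan, G. (1974). Equalities and inequalities for ranks of matrices. \emph{Linear and Multilinear Algebra}, 2.

Mishchenko, K., Islamov, R., Gorbunov, E. and Horv\'ath, S. (2023). Partially personalized federated learning: Breaking the curse of data heterogeneity. arXiv:2305.18285.

Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16.

Niu, X., Su, L., Xu, J. and Yang, P. (2024). Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919.

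Perry, A., Weed, J., Bandeira, A., Rigollet, P. and Singer, A. (2019). The sample complexity of multireference alignment. \emph{SIAM Journal on Mathematics of Data Science}, 1.

Pillutla, K., Malik, K., Mohamed, A., Rabbat, M., Sanjabi, M. and Xiao, L. (2022). Federated learning with partial model personalization. \emph{ICML}.

Shi, N. and Al Kontar, R. (2024). Personalized PCA: Decoupling shared and unique features. \emph{Journal of Machine Learning Research}, 25.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Tripuraneni, N., Jin, C. and Jordan, M. (2021). Provable meta-learning of linear representations. \emph{ICML}.

Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics}, 47.

Wang, F., Tang, H. and Li, Y. (2023). Factor-assisted federated learning for personalized optimization with heterogeneous data. arXiv:2312.04281.

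Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336.

Zhong, K., Song, Z., Jain, P., Bartlett, P. and Dhillon, I. (2017). Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}.

\endgroup
\end{document}
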